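# Completing the Square: A Short Proof of Loss-Blindness in Ridge-Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features can fit every response, ridge-penalized quantile regression may return one predictor for many quantile levels. Anonymous (2027) proved that the fit is the minimum-norm interpolant exactly when the penalty does not exceed an explicit boundary, and that distinct levels cannot share any other fit. That work also found the scale of the boundary and the limiting coverage under Gaussian features. In this article, we prove these theorems at full strength by simpler arguments, treating fits with and without an unpenalized intercept together. Completing the square turns the penalty into a shift of the quantile level of each observation, and the boundary is reached when a shifted level hits zero or one. No duality or subgradient calculus is needed. The Gaussian scale follows from the length and direction of a single vector, without coordinatewise estimates or inverse Wishart moments. The coverage limit follows from an exact law: with an intercept and $n$ observations, the coverage is distributed as $\Phi(Z/\sqrt n)$ for a standard normal $Z$, whatever the signal, the noise level, and the feature count $p\ge n$.

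## 1 Introduction

Quantile regression estimates the conditional quantile at level $\tau$ by minimizing the check loss $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$ (Koenker & Bassett, 1978). A predictor that interpolates the data has zero loss at every level, so an overparameterized fit can ignore $\tau$ altogether. Bai et al. (2021) showed that, in a linear model with Gaussian features and symmetric noise, the minimum-norm interpolant has coverage close to one half.

Anonymous (2027), called the source paper below, showed that a positive ridge penalty need not cure this. Its main theorem, stated there as Theorems 1 and 3, gives a closed-form boundary at or below which the fit is the minimum-norm interpolant, and shows that two levels share a fit only when both are in this state. Its Theorems 4 and 5 give the Gaussian limits of the boundary and of the coverage.

The existing proofs use several tools. The main theorem is proved by Fenchel duality and a projection onto a box, and more briefly in the supplement by subgradient optimality conditions (Theorem 19 and Proposition 46 there). The Gaussian limits rest on coordinatewise control of an inverse Gram matrix, through the Sherman–Morrison formula, leave-one-out block inversion, eigenvalue interlacing, and conditional tail bounds. A second route, for general dimension ratios and no intercept, combines spherical symmetry with inverse Wishart moments up to third order (Theorem 8 there). We know of no other proofs of these theorems.

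In this article, we give three replacements. First, one algebraic identity and one derivative in a single variable prove the main theorem, including the intercept case and uniqueness. The subgradient proof is already short, so the gain here is mainly in prerequisites: we use no optimality theorem and never need to show that a dual vector exists.

Second, we obtain both Gaussian boundary limits from one argument that never estimates a coordinate of an inverse matrix. The use of spherical symmetry is taken from Theorem 8 of the source paper. We observe that the symmetry survives centering, and that a one-line inequality determines the remaining length when $n/p\to0$.

Third, we compute the distribution of the coverage exactly. This takes a few lines, replaces all estimates of the intercept and the prediction error, and removes the condition $n/p\to0$ from the coverage limit.

The ingredients have precedents. The existence of a boundary is an instance of exact regularization (Mangasarian & Meyer, 1979; Friedlander & Tseng, 2008). Our identity is the Lagrangian argument for exact penalties (Bertsekas, 1975; Han & Mangasarian, 1979) with an explicit multiplier and the remainder retained. Hsu et al. (2021, Lemma 1) give an analogous criterion for support vector machines. Check losses with observation-specific levels appear in Arellano & Bonhomme (2017), and Maanan et al. (2026) interpret a quadratic term as a level shift in a location problem. The centered form of the interpolant is recorded in Yang & Shen (2024, equation (4)). Computing coverage from the independence of a normal sample mean and the centered sample is classical for tolerance limits (Wald & Wolfowitz, 1946).

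Section 2 states the fixed-design results, Section 3 states the Gaussian results, and Section 4 discusses their scope. Appendix A contains the proofs, none of which invokes a result of the source paper.

## 2 Extinction and exact separation from one identity

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathbf 1_n$ for the vector of ones, $e_i$ for a coordinate vector, $u^+=\max\{u,0\}$, and $u\wedge v=\min\{u,v\}$. Fix $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ of rank $n$, and put $K=XX^\top$. Unless stated otherwise, every result covers both of the following cases.

- *Without an intercept*, $\alpha$ is fixed at $0$, and $P=I_n$.
- *With an intercept*, $\alpha$ ranges over $\mathbb R$, and $P=I_n-\mathbf 1_n\mathbf 1_n^\top/n$.

For $\lambda>0$ and $\tau\in(0,1)$, let $\mathcal M(\lambda,\tau)$ be the set of pairs $(\alpha,\beta)$ that minimize

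$$F_\tau(\alpha,\beta)=\sum_{i=1}^n\rho_\tau(r_i)+\frac\lambda2\|\beta\|^2,\qquad r=y-\alpha\mathbf 1_n-X\beta .$$

Define $\alpha_0$, $a$, and $\beta_0$ by

$$y=\alpha_0\mathbf 1_n+Ka,\qquad Pa=a,\qquad \beta_0=X^\top a. \tag{1}$$

These equations have a unique solution: $a=K^{-1}(y-\alpha_0\mathbf 1_n)$, where $\alpha_0=0$ without an intercept and $\alpha_0=\mathbf 1_n^\top K^{-1}y/\mathbf 1_n^\top K^{-1}\mathbf 1_n$ with one. The pair $(\alpha_0,\beta_0)$ has zero residuals.

We use the formula for $\rho_t$ at every real $t$. Then $\rho_t(u)-cu=\rho_{t-c}(u)$, and $\rho_t$ is a nonnegative function exactly when $0\le t\le1$.

**Proposition 1.** *For every pair $(\alpha,\beta)$, with residual vector $r$,*

$$F_\tau(\alpha,\beta)-F_\tau(\alpha_0,\beta_0)=\sum_{i=1}^n\rho_{\tau-\lambda a_i}(r_i)+\frac\lambda2\|\beta-\beta_0\|^2. \tag{2}$$

Taking $r=0$ in (2) shows that $(\alpha_0,\beta_0)$ is the interpolant with the smallest $\|\beta\|$. In general, (2) says that recentering the penalty at $\beta_0$ moves the level of observation $i$ from $\tau$ to $\tau-\lambda a_i$. Put

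$$A_\pm=\max_{i\le n}(\pm a_i)^+,\qquad \bar\lambda(\tau)=\frac{\tau}{A_+}\wedge\frac{1-\tau}{A_-},$$

where division by zero gives $+\infty$. This is the boundary of the source paper. It is always positive, and it is infinite exactly when $a=0$. By definition,

$$\lambda\le\bar\lambda(\tau)\iff \lambda A_+\le\tau\le1-\lambda A_-\iff \tau-\lambda a_i\in[0,1]\ \text{ for all } i. \tag{3}$$

The main theorem is the following dichotomy.

**Theorem 1.** *Let $\lambda>0$ and $\tau\in(0,1)$.*

*(i) If $\lambda\le\bar\lambda(\tau)$, then $\mathcal M(\lambda,\tau)=\{(\alpha_0,\beta_0)\}$.*

*(ii) If $\lambda>\bar\lambda(\tau)$, then no member of $\mathcal M(\lambda,\tau)$ interpolates, and none belongs to $\mathcal M(\lambda,\tau')$ for a level $\tau'\ne\tau$.*

*Consequently, $(\alpha_0,\beta_0)$ is a minimizer if and only if $\lambda\le\bar\lambda(\tau)$. Distinct levels $\tau,\tau'$ have a common minimizer if and only if $\lambda\le\bar\lambda(\tau)\wedge\bar\lambda(\tau')$, and it is then $(\alpha_0,\beta_0)$.*

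Theorem 1 contains Theorems 1 and 3 of the source paper and their intercept versions. As there, a level is called *extinct* in case (i).

The order of extinction, Theorem 2 there, can be read from (3). The extinct levels form the set

$$E_\lambda=[\lambda A_+,\,1-\lambda A_-]\cap(0,1),$$

which is empty if $\lambda(A_++A_-)>1$. When $A_+A_->0$, the boundary is the minimum of an increasing and a decreasing line. Its peak is at $\tau^\dagger=A_+/(A_++A_-)$ and has height $(A_++A_-)^{-1}$.

**Learned features.** Suppose that a network has one linear head per level and is trained on the sum of the objectives $F_\tau$ plus a real-valued penalty on the trunk. At a local minimum, each head locally minimizes the convex function $F_\tau$ formed from the learned features, and so lies in $\mathcal M(\lambda,\tau)$. Theorem 1 therefore applies to the heads whenever the learned feature matrix has rank $n$. This is Corollary 2 of the source paper.

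## 3 The boundary and the coverage under random features

Let $p\ge n$, let the entries of $X$ be independent $N(0,1/p)$ variables, and let

$$y=\mu_0\mathbf 1_n+X\theta+\sigma\varepsilon, \tag{4}$$

where $\varepsilon\sim N(0,I_n)$ is independent of $X$. The parameters $\mu_0\in\mathbb R$, $\theta\in\mathbb R^p$, and $\sigma>0$ are deterministic and may vary freely with $n$ and $p$, except that $\mu_0=0$ when no intercept is fitted. The rank condition holds almost surely. Put

$$s=(\sigma^2+\|\theta\|^2/p)^{1/2},\qquad L=\sqrt{2\log n},$$

and set $\tau^\dagger=1/2$ if $A_+A_-=0$.

**Theorem 2.** *Under (4), let $n\to\infty$ and $n/p\to0$. Then, in probability, $A_\pm/(sL)\to1$ and*

$$\sup_{0<\tau<1}\bigl|sL\,\bar\lambda(\tau)-\{\tau\wedge(1-\tau)\}\bigr|\to0,\qquad \tau^\dagger\to\frac12,\qquad sL\,\bar\lambda(\tau^\dagger)\to\frac12 .$$

The limits of $A_\pm$ determine which levels are extinct along a sequence of penalties.

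**Corollary 1.** *In the setting of Theorem 2, let $\lambda_n>0$ be deterministic with $\lambda_nsL\to c\in[0,\infty]$.*

*(i) If $c<1/2$, then $\mathbb P(E_{\lambda_n}\ne\emptyset)\to1$, and the endpoints of $E_{\lambda_n}$ tend to $c$ and $1-c$ in probability. If $c=0$, then $\mathbb P([\tau_L,\tau_U]\subseteq E_{\lambda_n})\to1$ for all fixed $0<\tau_L\le\tau_U<1$.*

*(ii) If $c>1/2$, then $\mathbb P(E_{\lambda_n}=\emptyset)\to1$.*

Let $(X_*,Y_*)$ be a further independent observation from (4). The coverage of a fitted pair is

$$C(\alpha,\beta)=\mathbb P(Y_*\le\alpha+X_*^\top\beta\mid X,y).$$

By Theorem 1, every extinct level has coverage $C(\alpha_0,\beta_0)$. The next theorem gives its distribution in terms of the standard normal distribution function $\Phi$.

**Theorem 3.** *Under (4) with an intercept, for all $p\ge n$,*

$$C(\alpha_0,\beta_0)=\Phi(Z/\sqrt n)\qquad\text{with } Z\sim N(0,1).$$

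*In particular, $\mathbb P\{|C(\alpha_0,\beta_0)-1/2|>t\}\le2e^{-\pi nt^2}$ for $t>0$, so the coverage tends to $1/2$ in probability as $n\to\infty$.*

Without an intercept, Theorem 2 and Corollary 1 give Theorem 4 and Corollary 3 of the source paper. With an intercept, they combine with Theorem 3 to give every assertion of its Theorem 5.

The exact law also explains a simulation in Section 5 of that paper. By Theorem 3, the standard deviation of the coverage is asymptotic to $(2\pi n)^{-1/2}$, which equals $0.040$, $0.023$, and $0.013$ at $n=100$, $300$, and $1000$. The values reported there from 120 repetitions are $0.042$, $0.024$, and $0.013$.

## 4 Discussion

The interpolant is optimal exactly while all shifted levels $\tau-\lambda a_i$ remain in $[0,1]$. Beyond that point some residual is nonzero, and the slope of the loss at that residual distinguishes $\tau$ from every other level. In the Gaussian model with an intercept, the coverage of the common extinct fit has the same distribution as the coverage of the sample mean of $y$.

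The Gaussian proofs depend on exact symmetry and independence. They do not replace the coordinatewise analysis that the source paper uses for non-Gaussian features. We also do not treat its separate validation bound (Theorem 6 there) or its further supplementary results, such as the deterministic scale when $n/p$ does not tend to zero.

## A Proofs

### A.1 Proof of Proposition 1

By (1), $r=(\alpha_0-\alpha)\mathbf 1_n-X(\beta-\beta_0)$. Either $\alpha=\alpha_0=0$ or $a^\top\mathbf 1_n=0$, so $a^\top r=-\beta_0^\top(\beta-\beta_0)$. Hence

$$\|\beta\|^2-\|\beta_0\|^2=\|\beta-\beta_0\|^2-2a^\top r .$$

Multiply by $\lambda/2$, add $\sum_i\rho_\tau(r_i)$, and use $\rho_\tau(r_i)-\lambda a_ir_i=\rho_{\tau-\lambda a_i}(r_i)$. □

### A.2 Proof of Theorem 1

(i) By (3), every term on the right of (2) is nonnegative. So $(\alpha_0,\beta_0)$ is a minimizer, and every minimizer has $\beta=\beta_0$. Finally, $F_\tau(\alpha,\beta_0)-F_\tau(\alpha_0,\beta_0)=n\rho_\tau(\alpha_0-\alpha)$ is positive unless $\alpha=\alpha_0$.

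(ii) Put $d_i=-X^\top K^{-1}e_i$. Adding $ud_i$ to $\beta$ adds $u$ to $r_i$ and changes no other residual. By (3), some $t=\tau-\lambda a_i$ lies outside $[0,1]$. At the pair $(\alpha_0,\beta_0+ud_i)$, the right side of (2) is

$$\rho_t(u)+\frac\lambda2u^2\|d_i\|^2 .$$

This is negative for small $u>0$ if $t<0$, and for small $u<0$ if $t>1$. At an interpolating pair, the right side of (2) is nonnegative. Thus any minimizer $(\alpha,\beta)$ of $F_\tau$ has some residual $r_j\ne0$.

Along the line $(\alpha,\beta+ud_j)$, both $F_\tau$ and $F_{\tau'}$ are then differentiable at $u=0$, and the derivative of $F_\tau$ is zero. Since $F_{\tau'}-F_\tau=(\tau'-\tau)\sum_kr_k$, the derivative of $F_{\tau'}$ is $\tau'-\tau\ne0$. So $(\alpha,\beta)$ does not minimize $F_{\tau'}$. □

### A.3 Proof of Theorem 2

Take $n\ge2$. All limits of random quantities are in probability. The vector $z=(y-\mu_0\mathbf 1_n)/s$ is $N(0,I_n)$. Hence $w=Pz=Py/s$ is a standard Gaussian vector in $V=\operatorname{range}(P)$. We use three standard limits, which are verified after the proof:

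$$\frac{\|w\|}{\sqrt n}\to1,\qquad \frac{\max_i(\pm w_i)}{L}\to1,\qquad \|K-I_n\|\to0. \tag{5}$$

*Step 1: the length of $a$.* Applying $P$ to the first equation in (1) gives $sw=a+P(K-I_n)a$, so

$$\|sw-a\|\le\|K-I_n\|\,\|a\| .$$

Therefore $a\ne0$ almost surely, and (5) gives $\|a\|/(s\sqrt n)\to1$.

*Step 2: the direction of $a$.* Let $O$ be an orthogonal map of $V$, extended by the identity on $V^\perp$. Replacing $(X,\varepsilon)$ by $(OX,O\varepsilon)$ preserves its distribution and sends $(K,y)$ to $(OKO^\top,Oy)$. By uniqueness in (1), it sends $a$ to $Oa$. Thus $a/\|a\|$ has the rotation-invariant distribution on the unit sphere of $V$, as does $w/\|w\|$.

*Step 3: the boundary.* Write

$$\frac{\max_i(\pm a_i)}{sL}=\frac{\|a\|}{s\sqrt n}\cdot\frac{\sqrt n\,\max_i(\pm a_i)}{L\,\|a\|}.$$

The first factor tends to one by Step 1. By Step 2, replacing $a$ by $w$ does not change the distribution of the second factor, so it tends to one by (5). Hence $A_\pm/(sL)\to1$, and $\mathbb P(A_+A_->0)\to1$. On that event, for every $\tau$,

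$$\bigl|sL\,\bar\lambda(\tau)-\{\tau\wedge(1-\tau)\}\bigr|\le\max_\pm\left|\frac{sL}{A_\pm}-1\right| .$$

This gives the uniform limit. The last two limits follow from $\tau^\dagger=A_+/(A_++A_-)$ and $\bar\lambda(\tau^\dagger)=(A_++A_-)^{-1}$. □

*Verification of (5).* The vector $w$ is $z$ or $z-\bar z\mathbf 1_n$, where the mean $\bar z$ tends to zero. It therefore suffices to check the first two limits for $z$. The first is the law of large numbers. For the second, fix $c>0$. The normal tail satisfies $1-\Phi(cL)=n^{-c^2+o(1)}$, so $\mathbb P\{\max_i(\pm z_i)\le cL\}=\Phi(cL)^n$ tends to zero if $c<1$ and to one if $c>1$.

The third limit is the usual net argument. For a fixed unit vector $u$, the variable $p\,u^\top Ku$ is $\chi^2_p$, so $\mathbb P(|u^\top Ku-1|>t)\le2e^{-pt^2/8}$ for $0<t<1$ (Wainwright, 2019, Example 2.11). The unit sphere of $\mathbb R^n$ has a $1/4$-net $\mathcal N$ with at most $9^n$ points (Vershynin, 2018, Corollary 4.2.13). For symmetric $M$, moving a unit vector $u$ to a nearest point of $\mathcal N$ changes $u^\top Mu$ by at most $\|M\|/2$, so $\|M\|\le2\max_{u\in\mathcal N}|u^\top Mu|$. Since $n/p\to0$,

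$$\mathbb P(\|K-I_n\|>2t)\le2\cdot9^ne^{-pt^2/8}\to0 .$$

### A.4 Proof of Corollary 1

Theorem 2 gives $\lambda_nA_\pm\to c$ in probability. Substitute these limits into $E_{\lambda_n}=[\lambda_nA_+,1-\lambda_nA_-]\cap(0,1)$. □

### A.5 Proof of Theorem 3

By (1), $\beta_0=(PX)^\top a$ lies in the row space of $PX$ and satisfies $PX\beta_0=Py=PX\theta+\sigma P\varepsilon$. These two properties determine it, so $\beta_0$ is a function of the centered data $(PX,P\varepsilon)$. The same is then true of

$$\omega=(\sigma^2+\|\theta-\beta_0\|^2/p)^{1/2}.$$

The means $\bar x=X^\top\mathbf 1_n/n$ and $\bar\varepsilon=\mathbf 1_n^\top\varepsilon/n$ are jointly Gaussian with the centered data and uncorrelated with them, hence independent of them. Averaging the coordinates of $y=\alpha_0\mathbf 1_n+X\beta_0$ gives

$$\alpha_0-\mu_0=\bar x^\top(\theta-\beta_0)+\sigma\bar\varepsilon .$$

Given the centered data, this is $N(0,\omega^2/n)$. Hence $Z=\sqrt n(\alpha_0-\mu_0)/\omega$ is standard normal. Given the training sample, $Y_*-X_*^\top\beta_0$ is $N(\mu_0,\omega^2)$, so

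$$C(\alpha_0,\beta_0)=\Phi\{(\alpha_0-\mu_0)/\omega\}=\Phi(Z/\sqrt n).$$

The tail bound follows from $|\Phi(u)-1/2|\le|u|/\sqrt{2\pi}$ and $\mathbb P(|Z|>v)\le2e^{-v^2/2}$ for $v>0$. □
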